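# Entanglement in Two-Agent Transition-Independent Decentralized MDPs: Useless with One Joint Reward, Undecidable with Two

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a transition-independent decentralized MDP, two agents control separate processes, cannot communicate, and are linked only by a list of joint rewards. Such agents could still share an entangled quantum state. We ask when this lets them beat the optimal joint policy, and find a sharp threshold in the length of the list. With one joint reward and any finite horizon, neither entanglement nor any other no-signalling resource gives an advantage. With two joint rewards, deciding whether finite-dimensional entanglement gives an advantage is equivalent to the halting problem. This holds even if each agent makes a single decision and one of them has only two possible observations.

## 1. INTRODUCTION

Becker, Zilberstein, Lesser and Goldman [3] introduced transition-independent decentralized MDPs to model planetary rovers that work out of contact with each other. Each rover has its own MDP. A *joint reward* is paid when a specified event occurs in each of their histories. The number n of joint rewards is the dimension of the space searched by the coverage set algorithm of [3], whose experiments use n = 2. Later work showed that the general problem is NP-complete [12] and developed faster algorithms for small n [16].

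This work optimizes over pairs of local policies, and shared random bits cannot improve on the best pair. A ban on communication, however, leaves room for other resources. Anantharam and Borkar [2] showed that behavior which conveys no information need not be a mixture of local policies. Entanglement can produce such behavior, and it gives advantages in static team problems [8], decentralized POMDPs [1] and multi-agent learning [11]. We therefore ask how many joint rewards it takes before entanglement matters, and whether a planner can tell when it does.

Our first result is that with one joint reward, the ordinary optimum is optimal among all no-signalling behaviors, at every finite horizon. When each agent decides only once, this follows from the classical monotone coupling of random variables. The difficulty is to handle decisions that alternate with chance.

Our second and main result is that with two joint rewards, no algorithm can tell whether entanglement helps. Equivalently, it is undecidable whether a Bell inequality can be violated, even when its coefficient matrix has rank two apart from single-party terms. The first result shows that two cannot be lowered to one.

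We start from the theorem MIP* = RE of Ji, Natarajan, Vidick, Wright and Yuen [13], which places no bound on the rank. The closest refinements we know restrict other parameters. Natarajan and Zhang [15] obtain hardness with a constant number of questions and a growing number of answers. Fu, Miller and Slofstra [9] show that membership in the set of quantum correlations is undecidable for a fixed, sufficiently large number of questions and answers. Neither gives rank two. Our reduction stores all the measurements of an arbitrary game in two operators, and recovers their pairwise correlations using payoffs that are affine in those two operators.

Section 2 defines the model. Section 3 treats one joint reward and Section 4 treats two. Section 5 discusses the limits of the results.

## 2. FORMAL PROBLEM DESCRIPTION

We use the model of [3] with a finite horizon. Time is part of the local state, so the local MDPs are acyclic.

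**DEFINITION 1.** A *problem* consists of two finite acyclic MDPs with initial states and independent transitions, and a joint reward structure

ρ = [(E₁¹, E₁², c₁), …, (Eₙ¹, Eₙ², cₙ)].

The event E_kⁱ is a set of transitions of agent i, and it occurs if one of them is taken. The team receives both local rewards, plus c_k whenever both E_k¹ and E_k² occur. All data are rational.

Let OPT be the largest expected reward of a pair of deterministic local policies. We allow policies to depend on the local history. If events are *proper*, meaning that each can be triggered at most once in a history, then state-based policies suffice and OPT is the value computed in [3].

### 2.1 Coordination Without Communication

The histories of an agent form a tree. We include histories that end in an action, and we omit transitions of probability zero.

**DEFINITION 2.** A *flow* is a nonnegative function m on an agent's histories such that

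Σ_a m(ha) = m(h) and m(has′) = P(s′ | s, a) m(ha)

whenever h ends in a nonterminal state s. It is a *unit flow* if its value at the root is 1.

Unit flows are exactly the history probabilities of randomized policies. Every flow is a nonnegative multiple of a unit flow. Local values and event probabilities are linear functionals of the flow.

**DEFINITION 3.** A *no-signalling behavior* is a function z(h, h′) on pairs of histories, equal to 1 at the pair of roots, such that every z(·, h′) is a flow of agent 1 and every z(h, ·) is a flow of agent 2.

Here z(h, h′) is the probability that the two runs begin with h and h′. The condition says that an agent's next transition keeps its law even given the other agent's whole history. Sequential conditions of this kind are studied in [10].

**DEFINITION 4.** An *entangled joint policy* consists of a unit vector ψ in a tensor product of two finite-dimensional Hilbert spaces, and local operators K_{h,a} with Σ_a K_{h,a}^† K_{h,a} = I at each decision point h of each agent. Its behavior is

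z(h, h′) = P(h) P(h′) ‖(K_h ⊗ K_{h′})ψ‖².

Here P(h) is the product of the transition probabilities along h, and K_h is the composition of the operators along h.

This behavior satisfies Definition 3. Writing OPT_ent and OPT_ns for the suprema of the expected reward over the two classes, we have

OPT ≤ OPT_ent ≤ OPT_ns.

We say that *entanglement helps* if OPT_ent > OPT.

### 2.2 Menu Games

The following notation describes the problems with two joint rewards that we will need. A *measurement* is a finite family of positive semidefinite matrices with sum I.

**DEFINITION 5.** A *menu game* Γ consists of finite nonempty sets Ω₁, Ω₂ ⊂ ℚ, functions β_k: Ω_k → ℚ, and a list of J *menus*. A menu is a finite nonempty set of rational affine functions ℓ(x, y) = r + u₁x + u₂y.

A strategy consists of a state ψ, a measurement (A^j_ℓ) of agent 1 for each menu j, and Hermitian matrices X, Y of agent 2 with spectra in Ω₁, Ω₂. Its payoff is

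⟨ψ, [ Σ_{j,ℓ} A^j_ℓ ⊗ ℓ(X, Y) + I ⊗ (β₁(X) + β₂(Y)) ] ψ⟩.

Let ent(Γ) be the supremum of this payoff, and let cl(Γ) be its maximum when both spaces have dimension one.

**PROPOSITION 1.** *From Γ and any nonzero rationals c₁, c₂, one can compute a rational s > 0 and a problem with two joint rewards c₁, c₂ such that OPT = s·cl(Γ) and OPT_ent = s·ent(Γ). Its events are proper, each agent makes one decision, and agent 2 decides in one of two states.*

PROOF. By an affine change of x and y, assume Ω₁, Ω₂ ⊂ [0, 1].

Agent 1 moves to a uniformly random menu and picks ℓ from it. It receives sJr. Two chance steps then trigger its events, with probabilities 1/2 + 2sJu_k/c_k for k = 1, 2. We take s small enough that these lie in [0, 1].

Agent 2 moves to a uniformly random k ∈ {1, 2} and picks ξ ∈ Ω_k. It receives 2sβ_k(ξ) − c_kξ/2. Its event k then occurs with probability ξ, and its other event does not occur.

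By Naimark's theorem, agent 2's measurements may be taken to be the spectral measurements of matrices X and Y. The first joint reward contributes the expectation of

(c₁/4) I ⊗ X + s Σ_{j,ℓ} A^j_ℓ ⊗ u₁X.

The term −c₁ξ/2 in agent 2's reward cancels the first summand. The second joint reward is treated in the same way, and the total is s times the payoff of Γ. □

For example, take Ω₁ = Ω₂ = {−1, 1}, β₁ = β₂ = 0, and the menus {±(x + y)} and {±(x − y)}. This is the CHSH expression [6], with cl = 2 and ent = 2√2. Thus entanglement can help with two joint rewards, whether the activities are complementary (c_k > 0) or redundant (c_k < 0).

## 3. ONE JOINT REWARD

With one joint reward the parameter space of [3] is [0, 1], and the optimal coverage set describes a convex piecewise linear function on it. We show that an agent's entire decision tree can be replaced by on–off switches, one for each breakpoint of this function. A shared random number then coordinates the switches as well as any no-signalling behavior can.

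### 3.1 Replacing an Agent by Switches

Attach an affine function of y ∈ [0, 1] to each complete history of one agent. Let L_m be the sum of these functions weighted by the flow m. Let f be the pointwise maximum of L_m over unit flows. At each y this maximum is attained by a deterministic policy. We write a₊ = max(a, 0).

**DEFINITION 6.** A function g on [0, 1] is a *switch bound* if there are affine functions a₀, …, a_r and linear functionals φ₁, …, φ_r of the flow such that, for every unit flow m,

0 ≤ φ_i(m) ≤ 1,  g = a₀ + Σ_i (a_i)₊,  L_m ≤ a₀ + Σ_i φ_i(m) a_i.

Every switch bound has a *normal form*, in which a_i(y) = w_i(y − θ_i) for i ≥ 1, with w_i > 0 and distinct θ_i ∈ (0, 1). It is reached in three steps.

1. If a_i does not change sign, absorb (a_i)₊ into a₀. This is allowed because φ_i a_i ≤ (a_i)₊.
2. If a_i is decreasing, add a_i to a₀ and replace (a_i, φ_i) by (−a_i, 1 − φ_i).
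3. Merge terms with the same zero, taking the weighted average of their functionals.

In normal form, a₀, w_i and θ_i are determined by g. Here and below, the constant 1 is identified with the functional m ↦ m(root).

The next proof uses the sweeping construction of Chacon and Walsh [5]. The statement is a relative of Blackwell's comparison theorem for dichotomies [4].

**PROPOSITION 2.** *If g is a switch bound, so is every convex piecewise linear function g′ ≥ g.*

PROOF. The function g′ is the maximum of g and finitely many affine functions. It therefore suffices to treat g′ = max(g, ℓ) with ℓ affine. We may assume that the interval {y ∈ [0, 1] : ℓ(y) > g(y)} is nonempty. Let its endpoints be α < α′.

Put g in normal form. For each θ_i ∈ (α, α′), write θ_i = λα + (1 − λ)α′. Replace a_i by the two terms λw_i(y − α) and (1 − λ)w_i(y − α′), both with functional φ_i. This leaves the bound on L_m unchanged. It replaces g on [α, α′] by its chord e, and leaves g unchanged elsewhere.

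Regard e as an affine function on [0, 1]. Then ℓ − e is nonnegative on [α, α′]. It vanishes at α if α > 0, and at α′ if α′ < 1. Hence adding (ℓ − e)₊ to the modified function gives max(g, ℓ). Append the term ℓ − e with functional 0. □

**PROPOSITION 3.** *The function f is a switch bound.*

PROOF. We prove this for the subtree at each history, working back from the leaves. At a leaf, f is affine and there is nothing to prove.

At a chance node, both f and L_m are weighted sums of their counterparts at the children. The unit flow at each child depends linearly on m, because the transition probabilities are fixed. Take the weighted sum of the children's representations.

At a decision node, f is the maximum of the functions of the children. By Proposition 2, f is a switch bound for each child. In normal form these representations share the same a₀, w_i and θ_i. Let φ_i^a be the functionals for action a, and define

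φ_i(m) = Σ_a φ_i^a(m restricted to the subtree of a).

A unit flow is a convex combination of unit flows on these subtrees. The required inequalities are the corresponding convex combinations. □

### 3.2 Coordinating the Switches

**THEOREM 1.** *Every problem with one joint reward satisfies OPT = OPT_ent = OPT_ns.*

PROOF. Fix a no-signalling behavior z. For linear functionals F and G of the two agents' flows, with coefficients F_h and G_{h′}, put

⟦FG⟧ = Σ_{h,h′} F_h G_{h′} z(h, h′),

and extend this notation linearly. Let V₁, V₂ be the local values and p, q the event probabilities. The expected reward of z is ⟦V₁ + V₂ + cpq⟧.

If F and G are nonnegative on unit flows, then ⟦FG⟧ ≥ 0. Indeed, h′ ↦ F(z(·, h′)) is nonnegative and satisfies agent 2's flow equations, so G is nonnegative on it.

This gives a substitution rule. Suppose D_m(y) is linear in m, affine in y, and nonnegative for unit flows m and y ∈ [0, 1]. Suppose G is a functional of the other agent with values in [0, 1] on unit flows. Then

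⟦D(G)⟧ = ⟦D(0)(1 − G)⟧ + ⟦D(1)G⟧ ≥ 0.

Apply Proposition 3, in normal form, to L_m(y) = V₁(m) + cp(m)y. Substituting q for y gives

⟦V₁ + V₂ + cpq⟧ ≤ ⟦V₂ + a₀(q) + Σ_i w_iφ_i(q − θ_i)⟧. (1)

Set W = 1 + Σ_i w_i and t = Σ_i w_iφ_i / W. For agent 2 define L′(x) = V₂ + a₀(q) + Wxq. The right side of (1) is ⟦L′(t) − Σ_i w_iθ_iφ_i⟧.

Apply Proposition 3 to L′. Its upper envelope has a normal form

f′(x) = b₀(x) + Σ_j w′_j(x − θ′_j)₊,

with functionals χ_j. Substituting t for x bounds the expected reward by ⟦B(φ, χ)⟧, where

B(φ, χ) = b₀(t) + Σ_j w′_jχ_j(t − θ′_j) − Σ_i w_iθ_iφ_i.

Every product φ_iχ_j has a nonnegative coefficient in B. By positivity,

⟦φ_iχ_j⟧ ≤ min(⟦φ_i⟧, ⟦χ_j⟧).

Let U be uniform on [0, 1]. Replace φ_i by the indicator of U ≤ ⟦φ_i⟧, and χ_j by the indicator of U ≤ ⟦χ_j⟧. This preserves all the means and attains all these minima. Hence ⟦B(φ, χ)⟧ is at most the maximum of B over 0–1 vectors φ, χ.

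Fix such vectors, and choose a policy π₂ attaining f′(t). Then

B(φ, χ) ≤ f′(t) − Σ_i w_iθ_iφ_i
 = V₂(π₂) + a₀(q(π₂)) + Σ_i w_iφ_i(q(π₂) − θ_i)
 ≤ V₂(π₂) + f(q(π₂)).

The last expression is the value of π₂ together with a best response to it. It is at most OPT. □

## 4. TWO JOINT REWARDS

We now reduce the halting problem to the question of whether entanglement helps. The reduction has four parts:

1. Replace the optimization over states by an optimization over matrices under the normalized trace.
2. Design menus that evaluate blocks of Y cut out by the eigenspaces of X.
3. Store the measurements of an arbitrary game in those blocks.
4. Add a classical option that is exactly optimal when the machine does not halt.

We write τ for the normalized trace, ‖A‖₂² = τ(A^†A), and ‖A‖_F² = Tr(A^†A). An unmarked matrix norm is the operator norm. We will use the standard inequality

Σ_t t²A_t ≥ (Σ_t tA_t)², (2)

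valid for every measurement with real outcomes t.

For a menu game, let C be one plus the sum of the following: the absolute values of all menu coefficients, the maxima of |β₁| and |β₂|, and the Lipschitz constants of β₁ and β₂. If Ω₁, Ω₂ ⊂ [0, 1], all payoffs lie in [−C, C].

### 4.1 Removing the State

**DEFINITION 7.** For Hermitian matrices X, Y of equal size with spectra in Ω₁, Ω₂, the *matrix payoff* of Γ is

F_Γ(X, Y) = Σ_j max_A Σ_ℓ τ(A_ℓ ℓ(X, Y)) + τ(β₁(X)) + τ(β₂(Y)),

where A ranges over measurements indexed by menu j.

For fixed Ω₁ and Ω₂, matrix payoffs are closed under addition and under multiplication by nonnegative rationals. The next proof uses the spectral slicing of Connes [7], which Vidick [17] applied to nonlocal games.

**PROPOSITION 4.** *Given Γ with Ω₁, Ω₂ ⊂ [0, 1] and a rational ε > 0, one can compute a menu game Γ′ on the same sets with*

sup F_Γ ≤ ent(Γ′) ≤ sup F_Γ + ε.

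PROOF. Add the menus {K(2ξx − ξ²) : ξ ∈ Ω₁} and {K(2ξy − ξ²) : ξ ∈ Ω₂}, and subtract Kξ² from each β_k(ξ). This changes the payoff by −K(δ_X + δ_Y), where

δ_B = Σ_ξ ⟨ψ, A_ξ ⊗ (B − ξ)² ψ⟩ ≥ 0

and A is the measurement for the corresponding new menu.

A maximally entangled state satisfies ⟨ψ, Aᵀ ⊗ B ψ⟩ = τ(AB). With spectral measurements for the new menus, it attains any given value of F_Γ with δ_X = δ_Y = 0. This proves the lower bound.

For the upper bound, take any strategy. We may assume its payoff is at least −C, so that δ_X, δ_Y ≤ 2C/K. Pad the spaces to equal dimension, use Schmidt bases, and transpose agent 1's matrices. Expectations then take the form Tr(σAσB), where σ is diagonal and nonnegative with Tr σ² = 1.

*The state almost commutes with X and Y.* Let B be X or Y, and put Â = Σ_ξ ξA_ξ. By (2), the matrix Z = Âσ − σB satisfies ‖Z‖_F² ≤ δ_B. Entry by entry,

σ_u Z_{uv} − σ_v (Z^†)_{uv} = (σ_v² − σ_u²) B_{uv}.

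Hence |σ_u − σ_v| |B_{uv}| ≤ max(|Z_{uv}|, |Z_{vu}|). It follows that

‖σB − Bσ‖_F ≤ η, where η = 2√(C/K).

*Slicing the state.* For λ > 0, let P_λ project onto the coordinates u with σ_u² > λ. Then ∫P_λ dλ = σ² and ∫Tr P_λ dλ = 1. For 0 ≤ A ≤ I, Cauchy–Schwarz gives

|Tr(σAσB) − ∫Tr(P_λAP_λB) dλ| ≤ Σ_{u,v} min(σ_u, σ_v) |σ_u − σ_v| |A_{uv}| |B_{uv}| ≤ η. (3)

For terms involving only one agent, the difference in (3) is zero. Similarly,

∫‖(I − P_λ)BP_λ‖_F² dλ = Σ_{σ_u>σ_v} (σ_u² − σ_v²) |B_{uv}|² ≤ 2η. (4)

*Restoring the spectra.* On the range of P_λ, round each eigenvalue of P_λBP_λ to a nearest point of the relevant set Ω_k. Call the result B_λ.

Let e be a unit eigenvector, with eigenvalue μ rounded to μ′. Since the spectrum of B lies in Ω_k,

|μ − μ′| ≤ ‖(B − μ)e‖ = ‖(I − P_λ)Be‖.

For a Λ-Lipschitz function g on Ω_k, this implies

‖(g(B) − g(B_λ))e‖ ≤ 2Λ‖(I − P_λ)Be‖.

Sum over an eigenbasis, integrate, and apply Cauchy–Schwarz with (4). Replacing g(B) by g(B_λ) changes ∫Tr(P_λAP_λ g(B)) dλ by at most 2Λ√(2η).

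Apply this with g the identity and with g = β_k. The matrices P_λA^j_ℓP_λ form measurements on the range of P_λ. The payoff is therefore at most

∫Tr(P_λ) F_Γ(X_λ, Y_λ) dλ + C(η + 2√(2η)).

The integral is at most sup F_Γ. Choose K so that the remaining term is at most ε. □

### 4.2 Evaluating Blocks

Fix an integer M and a rational ε ∈ (0, 1), and put

Ω₁ = {x₁, …, x_M} with x_i = ε^{2(M−i)},  Ω₂ = {0, 1}.

Thus Y is a projection. Let Π_v be the spectral projection of X for the eigenvalues x₁, …, x_v. All estimates in this subsection are uniform in X, Y and their dimension.

The first construction rewards the squared norm of a block indexed by an interval.

**PROPOSITION 5.** *Let 1 ≤ v < w < M and Π = Π_w − Π_v. One can compute a menu game whose matrix payoff approximates τ((ΠYΠ)²) to any requested accuracy.*

PROOF. Choose rationals α ∈ (x_v, x_{v+1}) and α′ ∈ (x_w, x_{w+1}). Let b > 0 be the distance from {α, α′} to Ω₁. For an integer K, use the single menu

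{K(α − x), K(x − α′)} ∪ {2ty − t² : t = 0, 1/K, …, 1}.

Set β₁(x) = −K max(0, α − x, x − α′) and β₂ = 0.

For the lower bound, assign Π_v and I − Π_w to the first two choices. These cancel β₁. On the range of Π, measure ΠYΠ and round the outcome s to a nearest t. Since 2ts − t² = s² − (s − t)², the payoff is at least τ((ΠYΠ)²) − K⁻².

For the upper bound, take any measurement and add β₁(X) to the payoff operator of each choice. The first two choices then contribute at most zero. For the others, put

A = Σ_t A_t,  T = Σ_t tA_t,  δ = τ(A(I − Π)).

We have β₁(X) ≤ −Kb(I − Π). By (2), the payoff is at most

2τ(TY) − τ(T²) − Kbδ.

Since 0 ≤ T ≤ A ≤ I, we have ‖T(I − Π)‖₂² ≤ δ. So T₀ = ΠTΠ satisfies ‖T − T₀‖₂ ≤ 2√δ. Also τ(T²) ≥ τ(T₀²). The payoff is therefore at most

2τ(T₀ΠYΠ) − τ(T₀²) + 4√δ − Kbδ ≤ τ((ΠYΠ)²) + 4/(Kb).

Take K large. □

For initial blocks we can also obtain nonconvex functions, and in particular penalties. This is the purpose of the geometric spacing of the x_i.

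**PROPOSITION 6.** *Let h be a continuous piecewise polynomial function on [0, 1] with rational data and h(0) = 0. There is a constant Λ, computable from h alone, such that for every M, ε and 1 ≤ v < M one can compute a menu game with*

|F_Γ(X, Y) − τ(h(Π_vYΠ_v))| ≤ Λε.

PROOF. Let g be the maximum of finitely many rational affine functions g_i of one variable. The menu {g_i(ax + by)} has matrix payoff exactly τ(g(aX + bY)). The upper bound follows from g_i ≤ g, and a spectral measurement attains it. So convex polynomials of aX + bY can be approximated to any accuracy.

Convexity can be dropped. On a bounded interval, any polynomial becomes convex after adding κz² for a large κ. The added term is removed using the identity

−(Y + tX)² = (Y − tX)² − 2Y² − 2t²X².

The first term on the right is convex, and the other two go into β₂ and β₁. By polynomial approximation, we can thus approximate τ(φ(Y + tX)) for any rational t > 0 and any explicitly given Lipschitz function φ on [0, 1 + t].

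Now let Π = Π_v, t = ε^{1−2(M−v)} and D = tX. Then 0 ≤ D ≤ ε on the range of Π, and D ≥ 1/ε on its complement. Put

R = (I + Y + D)⁻¹,  R₀ = (I + ΠYΠ)⁻¹Π.

From DR = I − (I + Y)R we get ‖DR‖ ≤ 3, so ‖(I − Π)R‖ ≤ 3ε. Moreover,

(I + ΠYΠ)ΠR = Π − ΠY(I − Π)R − ΠDR.

This gives ‖ΠR − R₀‖ ≤ 4ε, and hence ‖R − R₀‖ ≤ 7ε.

Define ĥ(r) = h(1/r − 1) on [1/2, 1], and ĥ(r) = 2r·h(1) on [0, 1/2]. Then τ(ĥ(R₀)) = τ(h(ΠYΠ)). Let Λ₀ be a Lipschitz constant of ĥ. Weyl's eigenvalue inequality gives

|τ(ĥ(R)) − τ(ĥ(R₀))| ≤ 7Λ₀ε.

Finally, ĥ(R) is a Lipschitz function of Y + tX. Approximate its trace to within ε, and take Λ = 7Λ₀ + 1. □

### 4.3 Storing a Game in Two Operators

A nonlocal game has a finite question set, a set of k answers, a rational distribution μ on pairs of questions, and a set of losing tuples (q, q′, a, a′). For matrices T_{qa}, write

loss(T) = Σ_{losing} μ(q, q′) τ(T_{qa}T_{q′a′}).

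If each family (T_{qa})_a is a measurement, this is the losing probability of a strategy on a maximally entangled state. We use the following published result in its synchronous form [13]; see also [14].

**THEOREM 2 (Ji, Natarajan, Vidick, Wright and Yuen).** *From a Turing machine one can compute a nonlocal game with these properties. If the machine halts, there are finite-dimensional projective measurements T with loss(T) = 0. If it does not halt, every finite-dimensional entangled strategy loses with probability at least 1/2.*

**PROPOSITION 7.** *From a Turing machine one can compute a rational γ > 0 and a menu game Γ with Ω₁, Ω₂ ⊂ [0, 1], such that ent(Γ) ≥ γ if the machine halts and ent(Γ) ≤ −γ otherwise.*

PROOF. Take the game of Theorem 2. Number its question–answer pairs v = 1, …, N, and let M = N + 1.

*Replacing constraints by penalties.* Define

H₀(T) = loss(T) + 16k⁴ Σ_q ‖I − U_q‖₂², where U_q = Σ_a T_{qa}.

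Suppose the machine does not halt and 0 ≤ T_v ≤ I for all v. We claim that H₀(T) ≥ 1/4.

Let δ = max_q ‖I − U_q‖₂. Define G_q = max(1, U_q)^{−1/2} by functional calculus, so that ‖I − G_q‖₂ ≤ δ/2. The matrices G_qT_{qa}G_q sum to min(1, U_q). Adding (I − U_q)₊ to one of them gives a measurement whose elements are within 2δ of the T_{qa} in ‖·‖₂. Each trace in the loss changes by at most 4δ. Theorem 2 therefore gives

H₀(T) ≥ 1/2 − 4k²δ + 16k⁴δ² ≥ 1/4.

Now allow all Hermitian T_v with ‖T_v‖ ≤ M. On this set the quadratic expression H₀ is Lipschitz in each T_v for the norm τ(|·|), with a computable constant W. Put

H(T) = H₀(T) + W Σ_v τ(dist(T_v, [0, 1])).

Clipping the eigenvalues of the T_v to [0, 1] cannot increase H. So H ≥ 1/4 everywhere if the machine does not halt. If it halts, H vanishes at the projections of Theorem 2.

Expanding the squares shows that

H(T) = Σ_{v<w} b_{vw} τ(T_vT_w) + Σ_v τ(g_v(T_v)), with all b_{vw} ≥ 0. (5)

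The g_v are continuous piecewise quadratic functions with rational data.

*Reading T from X and Y.* Let X, Y be as in Section 4.2. On the range of Y define

S_v = YΠ_vY,  T_v = MS_v − vI.

These matrices satisfy ‖T_v‖ ≤ M. Set

Φ(X, Y) = τ(Y)(1/4 − H(T)),

where H uses the normalized trace on the range of Y. Set Φ = 0 if Y = 0. If the machine does not halt, then Φ ≤ 0 everywhere.

If it halts, take the projections T_v of Theorem 2, acting on ℂ^d. Put S₀ = 0, S_M = I, and S_v = (vI + T_v)/M for 1 ≤ v ≤ N. Each difference S_i − S_{i−1} is positive semidefinite. Hence

Vξ = Σ_{i=1}^M e_i ⊗ (S_i − S_{i−1})^{1/2}ξ

defines an isometry from ℂ^d into ℂ^M ⊗ ℂ^d. Take Y = VV^† and X = diag(x₁, …, x_M) ⊗ I. Then V^†Π_vV = S_v and τ(Y) = 1/M, so Φ(X, Y) = 1/(4M).

*Expressing Φ by blocks.* In (5), substitute

−2τ(T_vT_w) = τ((T_w − T_v)²) − τ(T_v²) − τ(T_w²),

T_w − T_v = M(S_w − S_v) − (w − v)I.

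The only terms of −H that then involve two indices are nonnegative multiples of τ((S_w − S_v)²).

For any projection Π, the matrices YΠY and ΠYΠ have the same nonzero eigenvalues, with multiplicity. Writing Π_{vw} = Π_w − Π_v, we obtain

Φ = Σ_{v<w} κ_{vw} τ((Π_{vw}YΠ_{vw})²) + Σ_v τ(h_v(Π_vYΠ_v)) + κτ(Y). (6)

Here κ_{vw} ≥ 0, and the h_v are continuous and piecewise quadratic. Their constant terms have been collected in κτ(Y), so h_v(0) = 0. None of these data depends on ε.

*Choosing the parameters.* Let γ = 1/(16M). First choose ε so that Proposition 6 approximates the second sum in (6) to within γ/4. Then use Proposition 5 to approximate the first sum to within γ/4. Add these games together, and add κy − 2γ to β₂(y).

The resulting matrix payoff is within γ/2 of Φ − 2γ. Its supremum is at least 3γ/2 if the machine halts, and at most −3γ/2 otherwise. Apply Proposition 4 with accuracy γ/2. □

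### 4.4 Deciding Whether Entanglement Helps

It remains to add a classical option of value zero. We must rule out even a tiny gain from a superposition of this option and the original game.

**PROPOSITION 8.** *Given Γ with Ω₁, Ω₂ ⊂ [0, 1] and a rational γ > 0, one can compute Γ′ such that cl(Γ′) ≥ 0 and ent(Γ′) ≥ ent(Γ), and such that ent(Γ′) = 0 whenever ent(Γ) ≤ −γ.*

PROOF. Let L = 4C + 8JC + 16J²C²/γ. Add the choice L(x + y − 4) to every menu. Add the value 4 to both sets Ω_k, with β_k(4) = −2JL.

The payoff is the sum, over menus j and k ∈ {1, 2}, of the expectation of

r/2 + u_kξ + β_k(ξ)/J,

where agent 1 answers ℓ = r + u₁x + u₂y from menu j and agent 2 answers ξ ∈ Ω_k. This quantity is 0 when both answers are new. It is at most 4C − L when exactly one is new. It has absolute value at most C when both are old. Using only new answers gives cl(Γ′) ≥ 0, and using only old ones gives ent(Γ′) ≥ ent(Γ).

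Suppose ent(Γ) ≤ −γ, and take any strategy for Γ′. By Naimark's theorem we may assume it is projective. Let O_j and O′_k be the two agents' projections onto old answers. The sum of the probabilities that exactly one answer is new is

δ² = Σ_{j,k} ‖(O_j − O′_k)ψ‖².

Put ψ′ = O′₁ψ. Each O_jψ is within δ of ψ′, and each O_jO′_kψ is within δ of O_jψ.

Relabel the new answers as arbitrary old ones. This gives measurements for Γ. Their payoff operators G_{jk} have norm at most C and satisfy Σ_{j,k} G_{jk} ≤ −γI. The contribution of pairs of old answers is

Σ_{j,k} ⟨O_jO′_kψ, G_{jk}O_jO′_kψ⟩ ≤ −γ‖ψ′‖² + 8JC(δ‖ψ′‖ + δ²)
 ≤ (16J²C²/γ + 8JC)δ².

The other pairs contribute at most (4C − L)δ². The total is at most zero. □

**THEOREM 3.** *For problems with two joint rewards, deciding whether entanglement helps is complete for the recursively enumerable sets under computable many-one reductions. Hardness holds for any prescribed nonzero rationals c₁ and c₂, with proper events, one decision per agent, and two possible decision states for agent 2.*

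PROOF. For a fixed dimension, the existence of an entangled joint policy with value above OPT is a first-order statement about the reals, and so is decidable. Trying all dimensions shows that the positive instances are recursively enumerable.

For hardness, apply Propositions 7 and 8 to a Turing machine, obtaining Γ′. If the machine does not halt, then cl(Γ′) = ent(Γ′) = 0. If it halts, then ent(Γ′) ≥ γ.

Compute cl(Γ′) by enumeration. If it is positive, the machine must halt, and we replace Γ′ by the CHSH game. Otherwise cl(Γ′) = 0, and we keep Γ′. In both cases ent > cl holds exactly when the machine halts. Proposition 1 converts the game into a problem of the stated form. □

Two consequences follow for the same class of problems. No algorithm approximates OPT_ent to an accuracy given in the input, by Propositions 1 and 7. Also, no computable function of the problem bounds the dimension needed to obtain an advantage when one exists, since such a bound would make the search in the proof finite.

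## 5. CONCLUSION

We have located the point at which entanglement begins to matter in two-agent, finite-horizon, transition-independent decentralized MDPs. With one joint reward on proper events, the coverage set algorithm finds the best behavior available without signalling. With two joint rewards, a planner cannot in general decide whether entanglement would improve on that algorithm's answer.

The hard instances use widely separated scales, and their advantage may be minute compared with their rewards. Theorem 3 does not address approximation to a fixed fraction of the reward range, or the particular rover instances of [3]. It would be useful to know the largest advantage that two joint rewards allow, and which natural families of local MDPs make the question decidable.
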